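# A Lower Bound for the Riemannian Staircase: Short-Step Descent Can Need Order $\sqrt n$ Stairs on a Noiseless Pose Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** SE-Sync solves the semidefinite relaxation of synchronization over $\mathrm{SE}(d)$ with the Riemannian Staircase. It optimizes a factor with $r$ rows, appends a zero row if the result has full rank, and resumes. One or two stairs usually suffice in experiments. For each fixed $d\ge2$, we construct noiseless pose graphs on $n$ poses, and an open set of initial estimates, from which *every* short-step descent method must climb $\Omega(\sqrt n)$ stairs, although the relaxation has a unique solution of rank $d$. The method is assumed to take steps of length at most $c\sqrt{n/r}$, to end each stair at an approximate second-order critical point, and to append fewer than $d$ rows at a time, including in the initial lift. The measurement precisions are nonuniform, with a ratio polynomial in $n$. The bound also holds from the chordal initialization, for suitably chosen rotation errors smaller than any fixed angle, with the relaxation still exact. For a bound covering all such methods, both the order $\sqrt n$ and the threshold $d$ are optimal.

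## 1 Introduction

### 1.1 Motivation

The SE-Sync algorithm of Rosen, Carlone, Bandeira and Leonard [1] estimates $n$ poses in $\mathrm{SE}(d)$ from relative measurements. Its correctness rests on a theorem: when the noise is small, a semidefinite relaxation has a unique solution of rank $d$, which encodes the maximum-likelihood estimate.

Its speed depends on an empirical observation. The relaxation is solved by the Riemannian Staircase [2], which searches over factors with $r_0,r_0+1,\dots$ rows and starts each search where the last one ended. The guarantee in [1] allows $dn+1$ levels, but the authors report needing one or two.

One might hope to prove a constant bound whenever the relaxation is exact, perhaps after choosing a good local solver, a good way to leave saddle points, and a good initialization. We show that no short-step descent solver has such a guarantee under the rank schedule and chordal initialization of [1].

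### 1.2 Related work

Increasing the rank of a factorization until it can be certified goes back to Burer and Monteiro [3] and Journée et al. [4]. Boumal [2] developed the method for block-diagonal constraints and proved that second-order critical points are optimal once $r>\frac{d+1}{d+3}dn$. For almost every cost matrix, $r(r+1)>d(d+1)n$ suffices [5].

Additional structure gives smaller bounds. McRae and Boumal [6] proved that $r=d+2$ suffices for noiseless synchronization of rotations alone, on any connected graph. Ling [7] bounds the required rank using the condition number of the dual certificate. Ding et al. [8] analyze a neighborhood of the optimum of a planar pose graph.

The closest lower bound is due to Waldspurger and Waters [9]. For $d\le3$ and each $r\ge d$ with $r(r+1)/2+rd\le d(d+1)n/2$, they give a positive-measure set of cost matrices with a unique rank-$d$ solution and a spurious local minimum at level $r$. O'Carroll, Srinivas and Vijayaraghavan [10] give spurious local minima for Max-Cut at $r=n/2$.

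These results exhibit a bad point at one level. They do not show that a search starting from low rank reaches that point, or that it is trapped again after a row is appended. To our knowledge, no growing lower bound on the number of stairs was known for instances with a unique solution of bounded rank.

Our construction uses antipodal pairs of unit vectors, an idea taken from [10], and the frame potential of Benedetto and Fickus [11]. It is similar in spirit to the examples on which greedy pursuit selects many wrong atoms for a sparse signal [12].

### 1.3 Contribution

For fixed $d\ge2$, we determine the order of the longest climb that an instance with an exact relaxation can force on all short-step descent methods.

- We construct noiseless pose graphs and initial estimates that force $\Omega(\sqrt n)$ stairs when each rank increment is at most $d-1$ (Theorem 1). The method may choose its directions with full knowledge of the solution.
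- We show that the bound survives inverse-polynomial perturbations of the data matrix and inverse-polynomial stopping tolerances. It also applies to the chordal initialization, for suitably chosen small rotation errors.
- We show that the bound is sharp for this class (Proposition 2). After an increment of $d$, or at any level $r\ge\sqrt{d(d+1)n}+d$, some descent path reaches the solution.

The rank schedule in the experiments of [1] is covered: there $d=3$ and $r_0=5$, and later increments equal one. Our instances have precisions spread over a polynomial range with a large exponent. We make no claim about uniform precisions, random initialization, or unrestricted steps.

## 2 Problem formulation

### 2.1 Notation and mathematical preliminaries

**Linear algebra:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_k$ for the $k$th largest singular value. We set
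$$\mathcal M_r=\{(Y_1,\dots,Y_n)\in\mathbb R^{r\times dn}:Y_i^TY_i=I_d\text{ for all }i\}.$$

**Critical points:** Let $f$ be smooth on a submanifold of a Euclidean space. A point is *$\mu$-critical* if $\|\operatorname{grad}f\|\le\mu$ and $\operatorname{Hess}f\succeq-\mu I$ there. Along a smooth curve $\gamma$ in the manifold,
$$(f\circ\gamma)'=\langle\operatorname{grad}f,\dot\gamma\rangle,\qquad (f\circ\gamma)''=\operatorname{Hess}f[\dot\gamma,\dot\gamma]+\langle\operatorname{grad}f,\ddot\gamma\rangle.\tag{1}$$

### 2.2 The relaxation and the Staircase

Each edge $(i,j)$ of a pose graph carries a measured rotation $\tilde R_{ij}$, a measured translation $\tilde t_{ij}$, and precisions $\kappa_{ij},\tau_{ij}>0$. The *data matrix* of [1] is the symmetric matrix $Q$ such that, for every $Y\in\mathbb R^{r\times dn}$,
$$\operatorname{tr}(QY^TY)=\min_{x_i\in\mathbb R^r}\sum_{(i,j)}\kappa_{ij}\|Y_j-Y_i\tilde R_{ij}\|^2+\tau_{ij}\|x_j-x_i-Y_i\tilde t_{ij}\|^2.\tag{2}$$
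Maximum-likelihood estimation minimizes (2) over $\mathrm{SO}(d)^n$. The following relaxations make sense for any symmetric $Q$.

**Problem 1** (Semidefinite relaxation). Find the minimum $p^*$ of $\operatorname{tr}(QZ)$ over matrices $Z\succeq0$ whose $d\times d$ diagonal blocks equal $I_d$.

**Problem 2** (Relaxation at level $r$). Minimize $F(Y)=\operatorname{tr}(QY^TY)$ over $\mathcal M_r$.

The Staircase [1, Algorithm 1] stops when it finds a $0$-critical point $Y\in\mathcal M_r$ of rank less than $r$. Such a point satisfies $F(Y)=p^*$ [1, Proposition 3]. The algorithm leaves the local solver unspecified, so we describe its executions as follows.

**Definition.** A *$(c,\delta)$-run* from $R\in\mathrm{SO}(d)^n$ consists of levels $d=r_{-1}<r_0<r_1<\cdots$ and, for each $k\ge0$, a finite sequence in $\mathcal M_{r_k}$ called a *stair*, such that:

1. Each stair begins at the last point of the preceding stair, padded with zero rows. The first begins at $R$, padded likewise.
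2. On each stair, $F$ never exceeds its starting value by more than $\delta$.
3. Consecutive points on a stair at level $r$ are at distance at most $c\sqrt{n/r}$.
4. Each stair ends at a $\delta$-critical point.

The *increments* are the numbers $r_k-r_{k-1}$, including $r_0-d$.

A continuous descent path can be sampled to satisfy conditions 2 and 3. A convergent sequence of iterates can be truncated and its limit appended. The definition also includes the second-order trust-region method [13] suggested in [1], with the polar retraction and a radius capped at $\frac c2\sqrt{n/r}$. Some restriction like condition 3 is necessary, since otherwise the solver could jump to the solution.

Finally, the *chordal initialization* [14] fixes one rotation, minimizes the rotation terms of (2) over unconstrained $d\times d$ matrices, and projects each block to $\mathrm{SO}(d)$.

## 3 Bounding the number of stairs

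Our main result is the following.

**Theorem 1** (A forced climb). *Fix $d\ge2$ and $\theta>0$. There are constants $c,C>0$ such that, for infinitely many $n$, there exist*

- *a connected noiseless pose graph on $n$ poses, with data matrix $\bar Q$, true positions in a ball of radius $40$, and precisions in $[n^{-C},n^C]$, and*
- *a point $R^0\in\mathrm{SO}(d)^n$ and a tolerance $\delta\ge n^{-C}$,*

*with the following properties.*

*(i) For every symmetric $Q$ with $\|Q-\bar Q\|_2\le\delta$, Problem 1 has a unique solution, equal to $\hat R^T\hat R$ for some $\hat R\in\mathrm{SO}(d)^n$.*

*(ii) For every such $Q$, consider a $(c,\delta)$-run with increments at most $d-1$ that starts within distance $\delta$ of $GR^0$ for some $G\in\mathrm{SO}(d)$. Every point $Y$ of the run at a level $r\le c\sqrt n$ satisfies*
$$F(Y)\ge p^*+cn/r.$$
*In particular, the Staircase does not stop at any of these levels.*

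*(iii) The same graph, with the same precisions, admits measurements in which translations are exact and each rotation error has angles at most $\theta$, such that the data matrix is within $\delta$ of $\bar Q$ and the chordal initialization is $GR^0$ for some $G\in\mathrm{SO}(d)$.*

Section 4 gives the construction and Appendix A the proof. Because (ii) bounds the objective value, a better optimality certificate would not shorten the climb.

Two standard arguments, linear interpolation of Gram matrices and Barvinok–Pataki rank reduction [15, 16] (see also [3]), show that the theorem is sharp.

**Proposition 2** (Descent paths to the solution). *Suppose Problem 1 has a solution $Z^*=\hat R^T\hat R$ with $\hat R\in\mathcal M_d$, and let $Y\in\mathcal M_r$. If $\operatorname{rank}Y\le r-d$, or if $r\ge\sqrt{d(d+1)n}+d$, then $Y$ is joined to a factor of $Z^*$ by a continuous path in $\mathcal M_r$ along which $F$ does not increase.*

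*Proof.* In the first case, choose $W\in\mathbb R^{r\times d}$ with $W^TW=I$ and $W^TY=0$. The path $\sqrt{1-t}\,Y+\sqrt t\,W\hat R$ has Gram matrix $(1-t)Y^TY+tZ^*$, which proves the claim.

In the second case, suppose $k=\operatorname{rank}Y>r-d$. Write $Y=WB$ with $W^TW=I_k$ and $B\in\mathcal M_k$. Since $k(k+1)>d(d+1)n$, there is a nonzero symmetric $M$ with $B_i^TMB_i=0$ for all $i$. It is indefinite, because $\operatorname{tr}(MBB^T)=0$ and $BB^T\succ0$.

Along the feasible path $W(I+tM)^{1/2}B$, the objective is affine in $t$. Choose the sign of $M$ so that it does not increase, and continue until $I+tM$ is singular. This lowers the rank. Repeat until the first case applies. ∎

Thus $d-1$ cannot be replaced by $d$ in Theorem 1, and $\sqrt n$ cannot be replaced by a function of larger order. The proposition also rules out an analogue for Max-Cut relaxations with a rank-one solution.

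## 4 Constructing the pose graph

Let $m$ be a large multiple of $d$, and put $\varepsilon=m^{-C_0}$. We write $O^*(x)$ for a quantity of norm at most $m^{C'}x$, where $C'$ depends only on $d$ and $\theta$, and not on $C_0$. We use finitely many such estimates and choose $C_0$ last. Hence, for fixed $a>0$, a term $O^*(\varepsilon^a)$ can be made smaller than any prescribed inverse power of $m$. All levels considered below satisfy $d\le r\le m/4$.

### 4.1 Forming an auxiliary problem

The variable is a matrix $X=(H,u_0,U)$, where $H\in\mathbb R^{r\times d}$, $u_0\in\mathbb R^r$ and $U=(u_1,\dots,u_m)\in\mathbb R^{r\times m}$. Let $\phi(z)=(\|z\|-1)^2$. Let $\mathcal V\subset\mathbb R^d$ consist of the vectors $e_k$ and the vectors $(e_k+e_l)/\sqrt2$ for $k<l$. Define
$$S_j=\sum_{v\in\mathcal V}\big[\phi(Hv+u_j)+\phi(Hv-u_j)\big],\qquad 0\le j\le m.$$

**Problem 3** (Auxiliary problem). Minimize $\Psi=S+D$, where
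$$S=\varepsilon^{-14}S_0+\varepsilon^{-6}\sum_{j=1}^mS_j,\qquad D=\varepsilon^{-2}\sum_{i,j=1}^m\phi(He_1+u_i+\varepsilon u_j).\tag{3}$$

The minimum is zero, attained at $\bar X=(I_d,0,0)$.

To explain this design, recall the *frame potential* of a matrix $\hat U\in\mathbb R^{r\times m}$ with unit columns. If $\lambda_1\ge\dots\ge\lambda_r$ are the eigenvalues of $\hat U\hat U^T$, it is
$$P(\hat U)=\sum_{i,j}\langle\hat u_i,\hat u_j\rangle^2=\sum_k\lambda_k^2=\frac{m^2}r+\sum_k\Big(\lambda_k-\frac mr\Big)^2.\tag{4}$$
The equation $S=0$ says that $H^TH=tI_d$, $H^Tu_j=0$ and $\|u_j\|^2=1-t$ for some $t\in[0,1]$. On this set $D\approx(1-t)^2P(\hat U)$, where $\hat U$ is $U$ with normalized columns.

We start the search at $t=0$, and the solution has $t=1$. To make $t$ positive, the search needs $d$ directions that $U$ does not use. A new stair supplies fewer than $d$, and withdrawing $U$ from an old direction raises $P$. By the end of the stair, second-order criticality has spread $U$ over all the new directions. The next stair therefore begins with the same obstruction.

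### 4.2 Realizing Problem 3 by relative measurements

Write (3) as $\Psi(X)=\sum_\ell\omega_\ell\,\phi(Xa_\ell)$. There are $m^2+d(d+1)(m+1)$ terms, and $\varepsilon^{-2}\le\omega_\ell\le\varepsilon^{-14}$. Each $a_\ell$ has two or three nonzero entries $a_{\ell k}$, of magnitude at most $2$. Each $b_\ell=\bar Xa_\ell$ is a unit vector.

Since $d\ge2$, every vector of norm at most one in $\mathbb R^d$ is twice a sum of three unit vectors. Fix such a representation $\bar Xe_k=2(v_{k1}+v_{k2}+v_{k3})$ of each column.

All true rotations are $I_d$. The graph has four kinds of components.

**Masters.** For each column $k$ and each $i\in\{1,2,3\}$, place a pose at the origin, with variable $Y_{ki}$. These poses encode the matrix $X(Y)$ defined by
$$X(Y)e_k=2\sum_{i=1}^3Y_{ki}v_{ki}.\tag{5}$$

**Loops.** For each $\ell$, form a directed cycle of new poses. For every $k$ with $a_{\ell k}\ne0$ and every $i$, it contains a *copy* $Y_{\ell ki}$ whose outgoing edge has translation $2a_{\ell k}v_{ki}$. It also contains a *closer* $Y_\ell^{\rm cl}$ whose outgoing edge has translation $-b_\ell$. After each of these poses, insert $N-1$ *idle* poses whose outgoing translations are zero, where $N=\lceil\pi/\theta\rceil$.

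The translations sum to zero, so they are exact measurements of positions in a ball of radius $40$ about the origin. Let $L_\ell\le10N$ be the number of edges in the loop.

**Ties.** Join each master to each of its copies by an edge carrying their exact relative pose. The masters, loops and ties form a connected graph, since every $u_j$ shares a term of (3) with every column of $H$.

**Braces.** For each loop edge and each tie, add $3(d+1)$ poses $(a,k)$, where $a\in\mathbb Z/3$ and $0\le k\le d$. The pose $(a,k)$ is located at $e_k$, with $e_0=0$. Add exact measurements from every $(a,k)$ to every $(a+1,l)$, and from both endpoints of the given edge to every $(0,l)$. The braces serve to keep the relaxation exact under perturbation.

The precisions are:

| Edge | $\kappa$ | $\tau$ |
|---|---|---|
| In loop $\ell$ | $\varepsilon^{63}$ | $L_\ell\omega_\ell$ |
| Tie | $\varepsilon^{-30}$ | $\varepsilon^{15}$ |
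| In a brace | $\varepsilon^{63}$ | $\varepsilon^{15}$ |

The graph is simple and connected, and $m^2\le n\le C_1m^2$ for some $C_1=C_1(d,\theta)$.

The translation residuals around a directed cycle have a prescribed sum and are otherwise free. Their sum of squares is least when they are equal. Deleting from (2) all terms of weight $\varepsilon^{15}$ or $\varepsilon^{63}$ therefore leaves
$$F_0(Y)=\varepsilon^{-30}\sum_{\rm copies}\|Y_{\ell ki}-Y_{ki}\|^2+\sum_\ell\omega_\ell\|z_\ell-y_\ell\|^2,\tag{6}$$
where $z_\ell=2\sum_{k,i}a_{\ell k}Y_{\ell ki}v_{ki}$ and $y_\ell=Y^{\rm cl}_\ell b_\ell$.

Let $Q_0$ be the matrix of $F_0$. Deleting terms gives $Q_0\preceq\bar Q$. For an upper bound, use the positions that are optimal for each loop, with one of them at the origin, and put all other positions at the origin. Every position is then $O^*(\|Y\|)$. Hence
$$\bar Q-Q_0=O^*(\varepsilon^{15}),\qquad \bar Q=O^*(\varepsilon^{-30}).\tag{7}$$

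### 4.3 Choosing the initial estimate

Set $\delta=\varepsilon^{62}$. At level $d$, let $X^0=(0,e_1,U^0)$ with $U^0=(I_d,\dots,I_d)$. Then $S(X^0)=0$ and $\Psi(X^0)=m^2/d+O^*(\varepsilon^2)$.

Since $\mathrm{SO}(d)$ acts transitively on unit vectors, we can choose $R^0$ as follows.

- Choose the masters so that $X(R^0)=X^0$, and set each copy equal to its master.
- Choose each closer so that $y_\ell=X^0a_\ell/\|X^0a_\ell\|$.
- Space each string of idle poses equally along a shortest geodesic in $\mathrm{SO}(d)$ between the rotations at its two ends.
- Give all poses of a brace the rotation of one endpoint of its edge.

Then $F_0(R^0)=\Psi(X^0)$, and the rotations at the ends of any edge differ by angles at most $\pi/N\le\theta$.

## 5 Conclusion

Exactness of the relaxation does not bound the number of stairs that SE-Sync takes by a constant. For short-step descent with increments below $d$, the longest climb that an exact instance can force has order $\sqrt n$, and noiseless data attain it. Appending $d$ rows always creates a descent path to the solution, although a given solver need not follow that path. It remains open whether a long climb can be forced when all precisions are comparable.

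## Appendix A Proof of Theorem 1

The argument has five steps.

1. Approximate critical points of the frame potential are nearly optimal (Lemma 3).
2. In Problem 3, a low objective value keeps a singular value of $U$ out of a wide interval. At a critical point above that interval, $U$ uses every available direction (Lemma 4).
3. Low values and approximate criticality pass from $F$ to $\Psi$ (Lemma 5).
4. The braces make the relaxation exact near $\bar Q$ (Lemma 6).
5. Short steps cannot cross the interval of step 2, so the theorem follows by induction on the stairs.

### A.1 The frame potential

We need a quantitative form of the theorem of Benedetto and Fickus [11]. The test direction below is adapted from their proof.

**Lemma 3.** *There is an absolute constant $C_2$ with the following property. If $2\le r\le m/4$ and $\hat U$ is $m^{-C_2}$-critical for $P$ on $(\mathbb S^{r-1})^m$, then $P(\hat U)\le m^2/r+\frac12$.*

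*Proof.* Put $\mu=m^{-C_2}$, $A=\hat U\hat U^T$ and $\eta_i=\hat u_i^TA\hat u_i$. The implicit exponents in this proof are absolute and independent of $C_2$. The gradient condition gives $4\|A\hat u_i-\eta_i\hat u_i\|\le\mu$.

Suppose the conclusion fails. By (4), $\lambda_1-\lambda_r>(2r)^{-1/2}$, so $\lambda_k-\lambda_{k+1}\ge m^{-2}$ for some $k$. Let $\Pi$ project onto the top $k$ eigenvectors of $A$, and let
$$J=\{i:\eta_i\ge(\lambda_k+\lambda_{k+1})/2\}.$$
The gradient condition implies $(I-\Pi)\hat u_i=O^*(\mu)$ for $i\in J$, and $\Pi\hat u_i=O^*(\mu)$ for $i\notin J$. Therefore
$$4k\le km/r\le\lambda_1+\dots+\lambda_k=\sum_i\|\Pi\hat u_i\|^2\le|J|+O^*(\mu^2),$$
and $|J|>k$.

Choose a unit vector $\xi$ supported on $J$ with $\sum_i\xi_i\Pi\hat u_i=0$. Then $\sum_i\xi_i\hat u_i=O^*(\mu)$. Let $z$ be a unit eigenvector for $\lambda_{k+1}$, and move the columns along great circles with velocities
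$$\dot u_i=\xi_i(z-\langle z,\hat u_i\rangle\hat u_i)=\xi_iz+O^*(\mu).$$
The total speed is at most one, and $\dot A=O^*(\mu)$. Differentiating $P=\|A\|^2$ twice gives
$$\ddot P=2\|\dot A\|^2+4\sum_i\big(\dot u_i^TA\dot u_i-\eta_i\|\dot u_i\|^2\big)\le-2m^{-2}+O^*(\mu).$$
For large $C_2$, this contradicts $\operatorname{Hess}P\succeq-\mu I$. ∎

### A.2 The barrier in Problem 3

We have $\phi(z)=g(\|z\|^2-1)$, where
$$g(q)=(\sqrt{1+q}-1)^2=\tfrac14q^2h(q),$$
and $h$ is smooth near zero with $h(0)=1$. Set
$$\alpha_{jv}=\|Hv\|^2+\|u_j\|^2-1,\qquad\beta_{jv}=2\langle Hv,u_j\rangle.$$
Then $S_j=\sum_v[g(\alpha_{jv}+\beta_{jv})+g(\alpha_{jv}-\beta_{jv})]$.

Suppose $\Psi(X)\le m^2$. Every $Xa_\ell$ then has norm $1+O^*(\varepsilon)$. Thus $\Psi$ is smooth near $X$, and $S_j\ge\frac14\sum_v(\alpha_{jv}^2+\beta_{jv}^2)$. It follows that all columns of $X$ have norm at most $4/3$, and that
$$\alpha_{0v}=O^*(\varepsilon^7),\qquad\alpha_{jv}^2\le4\varepsilon^6S,\qquad\|H^TU\|^2\le\varepsilon^6S.\tag{8}$$
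A symmetric matrix is determined by its quadratic form on $\mathcal V$. The first estimate therefore gives
$$H^TH=(1-\|u_0\|^2)I_d+O^*(\varepsilon^7).\tag{9}$$

**Lemma 4.** *Let $d\le s\le r\le\min\{s+d-1,m/4\}$. Suppose $X$ has $r$ rows, $\Psi(X)\le m^2/s+3$, and $\sigma_s(U)\ge\varepsilon$.*

*(a) Then $\sigma_s(U)\ge\frac12\sqrt{m/(ds)}$ and $\Psi(X)\ge m^2/r-1$.*

*(b) If $X$ is also $\sqrt\varepsilon$-critical for $\Psi$, then $\Psi(X)\le m^2/r+\frac34$ and $\sigma_r(U)\ge1$.*

*Proof.* (a) We first show that $\sigma_d(H)\sigma_s(U)\le\|H^TU\|$. We may assume $H$ has rank $d$. Since $d+s>r$, its range contains a unit vector $z=Hv$ in the span of the top $s$ left singular vectors of $U$. Then $\|v\|\le1/\sigma_d(H)$ and $\sigma_s(U)\le\|U^THv\|$, as required.

Combining this with (8) and (9) yields
$$\|H\|_2^2\le\frac{\varepsilon^6S}{\sigma_s(U)^2}+O^*(\varepsilon^7).\tag{10}$$
Thus $H=O^*(\varepsilon^2)$. By (8), $\|u_j\|^2=1+O^*(\varepsilon^3)$ for all $j\ge0$.

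Let $\hat U$ have columns $\hat u_j=u_j/\|u_j\|$ for $j\ge1$. Expanding the square gives
$$\|He_1+u_i+\varepsilon u_j\|^2-1=2\varepsilon\langle\hat u_i,\hat u_j\rangle+O^*(\varepsilon^2),$$
and substituting into $g$ gives
$$D=P(\hat U)+O^*(\varepsilon).\tag{11}$$
If $H$, $u_0$ and the lengths $\|u_j\|$ are held fixed, both error bounds hold in the $C^2$ norm as functions of $\hat U\in(\mathbb S^{r-1})^m$.

Equations (4) and (11) give $\Psi\ge m^2/r-1$ and $P(\hat U)\le m^2/s+4$. Let $\zeta=\lambda_s+\dots+\lambda_r$. Applying Cauchy–Schwarz to the other $s-1$ eigenvalues, we obtain
$$(m-\zeta)^2\le(s-1)(m^2/s+4).$$
Since $m\ge4s$, this implies
$$\zeta\ge\frac m{2s}-\frac{2s}m\ge\frac{3m}{8s}.$$
The sum $\zeta$ has at most $d$ terms, so $\lambda_s\ge3m/(8ds)$. As $U=\hat U+O^*(\varepsilon^3)$, part (a) follows.

(b) We first show that $S$ is negligible. By (a) and (10), we now have $H=O^*(\varepsilon^3)$. Consider the direction
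$$\dot H=-H,\qquad\dot u_j=\rho_ju_j,\qquad\rho_j=\frac{1-\|u_j\|^2}{\|u_j\|^2}\quad(0\le j\le m).$$
Both $\dot X$ and the $\rho_j$ are $O^*(\varepsilon^3)$. Direct differentiation gives $\dot\alpha_{jv}=-2\alpha_{jv}$ and $\dot\beta_{jv}=-(1-\rho_j)\beta_{jv}$.

Up to errors $O((|\alpha|+|\beta|)^3)$, a summand $g(\alpha+\beta)+g(\alpha-\beta)$ of $S_j$ equals $\frac12(\alpha^2+\beta^2)$, and its derivative equals $-2\alpha^2-(1-\rho_j)\beta^2$. Hence $\dot S\le-S$. Also $\nabla D=O^*(\varepsilon^{-1})$, because every $Xa_\ell$ has norm $1+O^*(\varepsilon)$. Therefore
$$S\le-\dot S=\langle\nabla D-\nabla\Psi,\dot X\rangle=O^*(\varepsilon^2).$$

Substituting this into (8) and (10) gives $\alpha_{jv}=O^*(\varepsilon^4)$ and $H=O^*(\varepsilon^{7/2})$.

Now vary $\hat U$ with $H$, $u_0$ and the lengths fixed. Then $S_0$ and all $\alpha_{jv}$ are constant, while each $\beta_{jv}$ is $O^*(\varepsilon^{7/2})$ in $C^2$. Consequently $\varepsilon^{-6}S_j=O^*(\varepsilon)$ in $C^2$ for $j\ge1$. The constant $\varepsilon^{-14}S_0$ is $O^*(\varepsilon^2)$. With (11), this proves
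$$\Psi=P(\hat U)+O^*(\varepsilon)\quad\text{in }C^2.$$

By (1), the original $\hat U$ is $O^*(\sqrt\varepsilon)$-critical for $P$. Lemma 3 gives $P(\hat U)\le m^2/r+\frac12$, which proves the bound on $\Psi$. Finally, (4) gives $\lambda_r\ge m/r-1\ge3$, so $\sigma_r(U)\ge1$. ∎

### A.3 Passing from Problem 2 to Problem 3

From now on $\|Q-\bar Q\|_2\le\delta$, and $F$ is the objective for $Q$.

**Lemma 5.** *Let $Y\in\mathcal M_r$ satisfy $F(Y)\le m^2-1$, and put $X=X(Y)$.*

*(a) Every copy is within $O^*(\varepsilon^{15})$ of its master, and $\Psi(X)\le F(Y)+O^*(\varepsilon)$.*

*(b) If $Y$ is $\delta$-critical, then $F(Y)=\Psi(X)+O^*(\varepsilon)$, and $X$ is $\sqrt\varepsilon$-critical for $\Psi$.*

*Proof.* (a) By (7), $F-F_0=O^*(\varepsilon^{15})$ in $C^2$ on $\mathcal M_r$. In particular $F_0(Y)\le m^2$, and (6) gives the claim about copies. Thus $z_\ell=Xa_\ell+O^*(\varepsilon^{15})$. Since $\omega_\ell\le\varepsilon^{-14}$ and $\|y_\ell\|=1$,
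$$\omega_\ell\|z_\ell-y_\ell\|^2=\omega_\ell\|Xa_\ell-y_\ell\|^2+O^*(\varepsilon)\ge\omega_\ell\phi(Xa_\ell)-O^*(\varepsilon).$$
Summing over $\ell$ proves (a).

(b) The point $Y$ is $O^*(\varepsilon^{15})$-critical for $F_0$. We examine the copies, the closers and the masters in turn.

*Copies.* Put $E=Y_{\ell ki}-Y_{ki}$. Orthonormality gives $Y_{\ell ki}^TE+E^TY_{\ell ki}=E^TE$. The tangential part of $E$ at $Y_{\ell ki}$ is therefore $E-\frac12Y_{\ell ki}E^TE$, which has norm at least $\|E\|/2$.

The loop terms of (6) have gradient $O^*(\varepsilon^{-14})$. The gradient condition at the copy thus gives $\varepsilon^{-30}E=O^*(\varepsilon^{-14})$. Hence the first term of (6) is $O^*(\varepsilon^2)$.

*Closers.* Rotating $Y^{\rm cl}_\ell$ moves $y_\ell$ in any direction tangent to the sphere. The gradient condition gives $z_\ell-\langle z_\ell,y_\ell\rangle y_\ell=O^*(\varepsilon^{15})$. Moreover $z_\ell-y_\ell=O^*(\varepsilon)$, because $\omega_\ell\ge\varepsilon^{-2}$. It follows that
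$$y_\ell=Xa_\ell/\|Xa_\ell\|+O^*(\varepsilon^{15}).\tag{12}$$

*Masters.* Put $w_{ki}=Y_{ki}v_{ki}$ and $B_k=\sum_{i=1}^3(I-w_{ki}w_{ki}^T)$. By (a), $\Psi(X)\le m^2$, so $\|\sum_iw_{ki}\|\le2/3$. For a unit vector $z$, let $\chi_i\in\{\pm1\}$ be a sign of $\langle z,w_{ki}\rangle$. Then
$$1\le|\chi_1+\chi_2+\chi_3|\le\tfrac23+\sum_i(1-|\langle z,w_{ki}\rangle|)\le\tfrac23+z^TB_kz.$$
Thus $B_k\succeq I/3$.

Given any direction $\dot X$ of norm one, move each $w_{ki}$ along a great circle with initial velocity
$$\tfrac12(I-w_{ki}w_{ki}^T)B_k^{-1}\dot Xe_k.$$
The curve defined by $X(t)e_k=2\sum_iw_{ki}(t)$ has initial velocity $\dot X$ and acceleration $O^*(1)$. Set $\nu_\ell(t)=X(t)a_\ell/\|X(t)a_\ell\|$.

*Lifting the curve.* For nearby unit vectors $a,b$, the rotation
$$T(a,b)=I-\frac{(a+b)(a+b)^T}{1+\langle a,b\rangle}+2ba^T$$
sends $a$ to $b$, has bounded first and second derivatives, and equals $I$ when $a=b$. Apply $T(w_{ki},w_{ki}(t))$ to each master and all its copies. Apply $T(\nu_\ell(0),\nu_\ell(t))$ to each closer, and leave the other poses fixed. This defines a curve $Y(t)\in\mathcal M_r$ with initial velocity and acceleration $O^*(1)$.

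The first term of (6) is constant along this curve. By (a) and (12),
$$z_\ell(t)-y_\ell(t)=X(t)a_\ell-\nu_\ell(t)+O^*(\varepsilon^{15}),$$
and the same error bound holds for two derivatives at $t=0$. Since $\|X(t)a_\ell-\nu_\ell(t)\|^2=\phi(X(t)a_\ell)$, the function $F(Y(t))-\Psi(X(t))$ and its first two derivatives are $O^*(\varepsilon)$ at zero.

This proves the claim about values. Applying (1) to both curves gives first $\nabla\Psi(X)=O^*(\varepsilon)$, since $\dot X$ was arbitrary, and then $\nabla^2\Psi(X)[\dot X,\dot X]\ge-O^*(\varepsilon)$. For large $C_0$, both errors are at most $\sqrt\varepsilon$. ∎

### A.4 Exactness of the relaxation

We use the certificate of [1, Lemma 6 and Theorem 7], whose proof applies to any symmetric $Q$. Let $\hat R$ minimize $F$ over $\mathcal M_d$, and let $\Lambda$ be the symmetrized block diagonal of $Q\hat R^T\hat R$. Then $(Q-\Lambda)\hat R^T=0$. If $Q-\Lambda$ is positive semidefinite of rank $dn-d$, then $\hat R^T\hat R$ is the unique solution of Problem 1.

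**Lemma 6.** *Theorem 1(i) holds.*

*Proof.* Fix arbitrary $Y$ and positions $x$ in (2), with noiseless data. Consider one brace, and let $\varrho^2$ be the unweighted sum of its squared translation residuals. Let $M_a$ have columns $x_{(a,k)}-x_{(a,0)}$ for $1\le k\le d$.

If a pose $i$ observes all poses $(a,k)$ with a given $a$, subtracting residuals gives $Y_i-M_a=O(\varrho)$. The edges from $(a,k)$ to $(a+1,k)$ have zero translation, so $M_{a+1}-M_a=O(\varrho)$. Hence all blocks of $Y$ in the brace, and at the endpoints of its edge, are within $O(\varrho)$ of $M_0$. Summing over braces and minimizing over $x$ yields
$$\sum_{(i,j)}\|Y_i-Y_j\|^2\le C_3\,\varepsilon^{-15}\operatorname{tr}(\bar QY^TY),\tag{13}$$
with $C_3=C_3(d)$. A connected unweighted graph has Laplacian gap at least $n^{-2}$. Thus $\bar Q$ has $dn-d$ eigenvalues of size at least $\varepsilon^{15}/(C_3n^2)$.

Normalize the minimizer $\hat R$ so that $\hat R_1=I_d$. Comparing it with the true rotations gives $\operatorname{tr}(\bar Q\hat R^T\hat R)\le2dn\delta$. By (13), every block of $\hat R$ is close to $I_d$, so $\hat R\in\mathrm{SO}(d)^n$. By (7),
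$$\|\bar Q\hat R^T\|^2\le\|\bar Q\|_2\operatorname{tr}(\bar Q\hat R^T\hat R)=O^*(\varepsilon^{32}).$$
Therefore $\Lambda=O^*(\varepsilon^{16})$. Weyl's inequality shows that $Q-\Lambda$ has at least $dn-d$ positive eigenvalues. Its kernel contains the $d$ independent columns of $\hat R^T$, so the certificate applies. ∎

### A.5 Completing the induction

*Proof of Theorem 1.* Part (i) is Lemma 6. The bounds on the precisions and on $\delta$ follow from $\varepsilon=m^{-C_0}$ and $n\ge m^2$.

For (ii), choose $c>0$ so that
$$c\sqrt n\le\frac m{10\sqrt d}\qquad\text{and}\qquad cn\le\frac{m^2}2.$$
Call $Y\in\mathcal M_s$ *trapped at level $s$* if $F(Y)\le m^2/s+1$ and $\sigma_s(U(Y))\ge1$, where $U(Y)$ is the last block of $X(Y)$.

The starting point is trapped at level $d$. Indeed, Section 4.3 and (7) give $F(R^0)=m^2/d+O^*(\varepsilon^2)$ and $\sigma_d(U^0)=\sqrt{m/d}$. A global rotation changes neither quantity, and a displacement of size $\delta$ changes them by $O^*(\varepsilon^{32})$.

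Now consider a stair at level $r\le c\sqrt n$ that begins by padding a point trapped at level $s$, where $r\le s+d-1$. Every point of the stair has $F\le m^2/s+2$. By Lemma 5(a), it has $\Psi\le m^2/s+3$.

We claim that $\sigma_s(U)\ge\varepsilon$ throughout the stair. This holds at its first point. Suppose it holds at $Y$, and let $Y'$ be the next point. Lemma 4(a) gives $\sigma_s(U(Y))\ge\frac12\sqrt{m/(ds)}$.

By (5), $\|U(Y')-U(Y)\|^2$ is at most $12$ times the total squared displacement of the masters of $U$. Each of those masters has at least $m$ copies, which stay within $O^*(\varepsilon^{15})$ of it at both points. Hence
$$\|U(Y')-U(Y)\|\le\sqrt{\frac{12}m}\,\|Y'-Y\|+O^*(\varepsilon^{15})\le\frac25\sqrt{\frac m{ds}}.$$
It follows that $\sigma_s(U(Y'))\ge\frac1{10}\sqrt{m/(ds)}>\varepsilon$, proving the claim.

The last point of the stair is $\delta$-critical. By Lemmas 5(b) and 4(b), it is trapped at level $r$, which continues the induction.

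At every point of the stair, Lemmas 5(a) and 4(a) give $F\ge m^2/r-2$. Evaluating $F$ at the true rotations gives $p^*\le dn\delta\le1$. Therefore
$$F-p^*\ge\frac{m^2}r-3\ge\frac{m^2}{2r}\ge\frac{cn}r,$$
which is (ii).

For (iii), keep the translations and set $\tilde R_{ij}=(R_i^0)^TR_j^0$ on every edge. By Section 4.3, all error angles are at most $\theta$. The ties remain exact, so only terms of weight $\varepsilon^{63}$ change in (2). The data matrix changes by $O^*(\varepsilon^{63})\le\delta$.

The rotation terms now vanish at $R^0$. Since the graph is connected, fixing one rotation leaves a unique unconstrained minimizer, of the form $GR^0$. It already lies in $\mathrm{SO}(d)^n$, so it is the chordal initialization. ∎
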